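# The Exact Trade-off between Rounds and Evaluations in Path Following, for Convex Functions of Bounded Description Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimizing a convex function, with values in $[0,1]$, over a convex body in $\Re^m$, when $P$ values of the function can be requested in each round. The function is unknown, but is assumed to lie within $10^{-5}(\varepsilon/m)^3$ of a known family of $e^L$ convex functions. For every $P$ between a fixed polynomial in $mL/\varepsilon$ and $e^m$, we give a randomized path following algorithm that finds an $\varepsilon$-optimal point in
$$O\big(\sqrt{m/\log P}\,\log(m/\varepsilon)\big)$$
rounds. We prove a lower bound of the same order when $L\ge m\log m$, $\varepsilon\le 1/m$, and $\log P$ is at most a small multiple of $m/\log^2(1/\varepsilon)$. The lower bound holds already for maxima of $m$ affine functions. With an extra factor $\sqrt{\log(m/\varepsilon)}$, the algorithm also solves variational inequalities and complementarity problems in which the unknown function is combined with a known, possibly nonsymmetric, monotone map. Only evaluations and rounds are counted; the computation between rounds is unrestricted.

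**Key Words:** complementarity, path following, parallel oracle complexity, simulated annealing, Prékopa–Leindler inequality.

## 1. Introduction

Let $\Xi\subset\Re^m$, let $F:\Xi\to\Re^m$ be a monotone map, and let $f$ be a convex function on $\Xi$. Given $\varepsilon\in(0,1/2]$, we seek an $x\in\Xi$ such that
$$f(x)-f(y)+\langle F(x),x-y\rangle\le\varepsilon\qquad\forall\,y\in\Xi. \tag{1.1}$$
For $F=0$ this is convex minimization. For $f=0$, $F(x)=Qx+c$, and $\Xi$ a bounded set of the form $\{x\ge0\mid Ax=b\}$ (viewed in its affine hull), it is the approximate version of the linear complementarity problem studied by Tseng [14].

The algorithm of [14] reduces the error by a constant factor every $O(\sqrt m)$ steps, and each step must wait for the preceding one. We ask how far the number of steps can be reduced by gathering more information in each of them. We use the parallel oracle model of Nemirovski [12]. The set $\Xi$ and the map $F$ are given, while $f$ is hidden. In one *round*, an algorithm chooses $P$ points of $\Xi$ and receives the values of $f$ at these points.

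Throughout, $m\ge2$, logarithms are natural, and
$$\ell=\log(m/\varepsilon),\qquad \delta=10^{-5}(\varepsilon/m)^3 .$$
Our upper bounds are proved under the following assumption.

**Assumption A:**

(a) $\Xi$ is compact and convex, with nonempty interior.

(b) $F$ is continuous and monotone, and $|\langle F(x),y-z\rangle|\le1$ for all $x,y,z\in\Xi$.

(c) $f:\Xi\to[0,1]$ is convex. We know a family $\mathcal G$ of at most $e^L$ continuous convex functions from $\Xi$ to $[0,1]$, where $L\ge1$, and some unknown $g^*\in\mathcal G$ satisfies $\sup_\Xi|f-g^*|\le\delta$.

(d) Each reported value of $f$ has error at most $\delta$.

The bounds by 1 are normalizations, and no smoothness or Lipschitz constant is required. The substantive restriction is the family $\mathcal G$. The number $L$ plays the role of the encoding size of the problem. Suppose, for example, that $f$ is continuous and can be evaluated within $\delta/2$ by some unknown program of $L$ bits. We may then form $\mathcal G$ by choosing, for each such program, one admissible convex function within $\delta/2$ of it, if there is one. The number $L$ affects the minimum size of a round, but not the number of rounds.

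We prove two results.

* Under Assumption A, if $(mL/\varepsilon)^{C}\le P\le e^m$ for a suitable absolute constant $C$, then (1.1) can be solved in $O(\sqrt{m/\log P}\,\ell)$ rounds when $F=0$, and in $O(\sqrt{m/\log P}\,\ell^{3/2})$ rounds in general (Theorem 1).
* The first of these bounds is optimal up to a constant factor when $L\ge m\log m$, $\varepsilon\le1/m$, and $\log P$ is at most a small multiple of $m/\log^2(1/\varepsilon)$ (Theorem 2 and its corollary).

For instance, take $F=0$, $\varepsilon=1/m$, and $L\ge m\log m$ polynomial in $m$. Then the number of evaluations needed to finish in $r$ rounds is, in the worst case,
$$\exp\big(\Theta(m\log^2m\,/\,r^2)\big), \tag{1.2}$$
for all $r$ between a large multiple of $\log^2m$ and a small multiple of $\sqrt{m\log m}$.

The first lower bound in this model is due to Nemirovski [12]. For polynomial $P$ it is of order $m^{1/3}\log(1/\varepsilon)$, up to logarithms of $m$. Diakonikolas and Guzmán [6] treated randomized methods and other geometries. The closest earlier work is that of Bubeck, Jiang, Lee, Li and Sidford [5]. Using a non-polyhedral function, they proved a lower bound of order $\sqrt{m/\log P}$, up to a logarithmic factor. Theorem 2 removes that loss, gains the factor $\log(1/\varepsilon)$, and uses only linear constraints.

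As for upper bounds, cutting plane methods take $O(m\log(1/\varepsilon))$ rounds. For Lipschitz functions on the unit ball, Duchi, Bartlett and Wainwright [7] obtained $O(m^{1/4}/\varepsilon)$ rounds. This was improved in [5] to $\tilde O(m^{1/3}\varepsilon^{-2/3})$, which was conjectured there to be optimal. These bounds do not need the family $\mathcal G$. Theorem 1 shows that, for $\varepsilon\le m^{-1/3}$, no family of polynomial description length can establish that conjecture.

Our path consists of Gibbs densities, as in the simulated annealing methods of Kalai and Vempala [9] and Lovász and Vempala [11]. The means of such densities form the central path of the entropic barrier [1], [4]. Annealing uses few temperatures, but it runs a long sequential random walk at each one. We spend a single round at each temperature. To do so, we keep all members of $\mathcal G$ that fit the data, as in the Occam's razor argument of learning theory [2]. The difficulty is that these functions may disagree in the unexplored region into which the path is about to move. Our main observation is that convexity limits this disagreement: one sampling density covers the next point of the path for all of them at once.

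In §2 we prove the required facts about Gibbs densities. The algorithm is stated in §3 and analyzed in §4. The lower bound is proved in §5, and §6 discusses extensions and open questions.

## 2. Technical Preliminaries

Unless indicated otherwise, integrals are over $\Xi$. For a probability density $p$, we write $p\{\cdot\}$ for probability, $E_p$ for expectation, $\bar p$ for the mean, and $H(p)=-E_p\log p$ for the entropy. The relative entropy is $D(p\|r)=E_p\log(p/r)$. The *Gibbs density* of a function $U$ is the density on $\Xi$ proportional to $e^{-U}$. We set
$$B=5m/\varepsilon\ge20,\qquad \eta=1/(100B^2),\qquad\theta=\eta/2 ,$$
so that $4\delta B\le\eta$.

We use three classical results.

* *Prékopa–Leindler inequality* [10], [13]; see also [8]. Let $s\in(0,1)$, and let $u_0,u_1,w$ be nonnegative integrable functions on $\Re^m$ with $w((1-s)y+sx)\ge u_0(y)^{1-s}u_1(x)^s$ for all $x,y$. Then $\int_{\Re^m} w\ge(\int_{\Re^m} u_0)^{1-s}(\int_{\Re^m} u_1)^s$.
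* *Prékopa's theorem* [13]. Marginals of log-concave functions are log-concave.
* *Borell's lemma* [3]. There is an absolute constant $C_1$ such that, for every log-concave density $p$, every affine function $a$ and every $t\ge1$, we have $p\{|a|>C_1tE_p|a|\}\le e^{-t}$.

We begin with the effect of a change of temperature. Let $U$ be continuous and convex on $\Xi$, let $r$ be its Gibbs density, and put $\psi(s)=\log\int e^{-sU}$. We have
$$s^me^{\psi(s)}=\int_{s\Xi}e^{-sU(y/s)}\,dy .$$
The function $sU(y/s)$ is jointly convex in $(y,s)$, so this quantity is log-concave in $s>0$. Therefore $\psi''(s)\le m/s^2$. If $\tau>0$ and $\tilde r$ is the Gibbs density of $(1+\tau)U$, then
$$\int\tilde r^2/r=e^{\psi(1+2\tau)-2\psi(1+\tau)+\psi(1)}\le e^{m\tau^2}. \tag{2.1}$$
For $\lambda\ge0$ we get in the same way
$$\log E_re^{-\lambda(U-E_rU)}=\psi(1+\lambda)-\psi(1)-\lambda\psi'(1)\le m\lambda^2/2. \tag{2.2}$$
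Since $-\psi'(s)\to\min U$ as $s\to\infty$, we also have
$$E_rU-\min U=\int_1^\infty\psi''(s)\,ds\le m. \tag{2.3}$$
[These estimates are known; cf. [9], [11].]

Next we allow a linear term to change together with the temperature. Let $g$ be continuous and convex, $\beta>0$, $\tau\in(0,1/4]$, and $k=m\tau^2$. Let $r$ and $p'$ be the Gibbs densities of
$$U=\beta\big(g+\langle v,\cdot\rangle\big)\qquad\text{and}\qquad U'=(1+\tau)\beta\big(g+\langle v',\cdot\rangle\big),$$
respectively. Suppose that the linear terms are nearly monotone in the means:
$$\beta\langle v'-v,\ \bar p'-\bar r\rangle\ge-1/4. \tag{2.4}$$
Write $\Delta\phi=E_{p'}\phi-E_r\phi$. From the definitions,
$$D(p'\|r)=H(r)-H(p')+\Delta U,\qquad 0\le D(r\|p')=H(p')-H(r)-\Delta U'.$$
By (2.4), $\Delta U'\ge(1+\tau)(\Delta U-1/4)$. Hence
$$D(p'\|r)\le\Delta U-\Delta U'\le-\tau\Delta U+1/2 .$$
Apply the inequality $E_{p'}\phi\le D(p'\|r)+\log E_re^\phi$ to $\phi=-2\tau(U-E_rU)$. By (2.2), this gives $-2\tau\Delta U\le D(p'\|r)+2k$. Combining the two bounds,
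$$D(p'\|r)\le2k+1. \tag{2.5}$$

To convert (2.5) into a tail bound, let $\hat r$ be the Gibbs density of $U'/(1+\tau)$. Then
$$\log(p'/r)=\log(p'/\hat r)+a,$$
where $a=\log(\hat r/r)$ is affine. By (2.1), $E_{p'}(p'/\hat r)\le e^k$, and hence $D(p'\|\hat r)\le k$. For any positive density $\sigma$, the inequality $\log t\le t/e$ gives $E_{p'}|\log(p'/\sigma)|\le D(p'\|\sigma)+1$. Thus $E_{p'}|a|\le3(k+1)$. Markov's inequality and Borell's lemma now yield
$$p'\{p'/\hat r>4e^k/\theta\}\le\theta/4,\qquad p'\{a>3C_1(k+1)\log(4/\theta)\}\le\theta/4 .$$
If $v=v'$, then $a=0$ and the second estimate is not needed. Since $\int(p'-\Lambda r)_+\le p'\{p'>\Lambda r\}$, we have the following.

**Lemma 1** Let $r$ and $p'$ be as above, and suppose that (2.4) holds. Then $\int(p'-\Lambda r)_+\le\theta/2$ for
$$\Lambda=e^k(4/\theta)^{1+3C_1(k+1)}. \tag{2.6a}$$
If $v=v'$, the same conclusion holds for
$$\Lambda=4e^k/\theta. \tag{2.6b}$$

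We now come to the main estimate. It says that convex functions which agree on most of a Gibbs measure cannot, even collectively, have much Gibbs mass elsewhere.

Let $U_0,U_1,\dots,U_n$ be continuous convex functions on $\Xi$, where $n$ is arbitrary. Suppose that $p=e^{-U_0}$ is a probability density and that
$$\max_j\sup_\Xi|U_j-U_0|\le B,\qquad p\Big\{\max_j|U_j-U_0|>\eta\Big\}\le\eta. \tag{2.7}$$
Let $G=\{\max_j|U_j-U_0|\le\eta\}$, $V=\min_{0\le j\le n}U_j$, and $s=1/B$. Take any $y\in G$ and $x\in\Xi$, put $z=(1-s)y+sx$, and choose $j$ with $V(x)=U_j(x)$. If $z\in G$, the convexity of $U_j$ gives
$$(1-s)U_0(y)+sV(x)\ \ge\ (1-s)U_j(y)+sU_j(x)-\eta\ \ge\ U_j(z)-\eta\ \ge\ U_0(z)-2\eta .$$
Whether or not $z\in G$, the convexity of $U_0$ gives
$$(1-s)U_0(y)+sV(x)\ \ge\ (1-s)U_0(y)+sU_0(x)-1\ \ge\ U_0(z)-1 .$$
The Prékopa–Leindler inequality therefore applies to
$$u_0=p\,1_G,\qquad u_1=e^{-V},\qquad w=e^{2\eta}p\,1_G+e\,p\,1_{\Xi\setminus G},$$
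all extended by zero outside $\Xi$. [The function $V$ need not be convex.] With $\rho=p\{G\}\ge1-\eta$, we obtain
$$\rho^{1-s}\Big(\int e^{-V}\Big)^s\le e^{2\eta}\rho+e(1-\rho).$$
Since $\rho^{1-s}\ge\rho$, it follows that $(\int e^{-V})^s\le e^{2\eta}+3\eta\le e^{5\eta}$. Consequently
$$\int e^{-V}\le e^{5B\eta}\le1+1/(10B).$$

This bound also controls each function separately. We have $\int(e^{-U_j}-p)_+\le\int(e^{-V}-p)\le1/(10B)$. Splitting $\Xi$ into $G$ and its complement gives $\int(p-e^{-U_j})_+\le2\eta$. Thus $\int|e^{-U_j}-p|\le1/(8B)$, and normalizing $e^{-U_j}$ at most doubles this distance. This proves the next lemma.

**Lemma 2** Under (2.7), $\int\max_je^{-U_j}\le2$. Moreover, for each $j$ we have $\int e^{-U_j}\ge1/2$, and the Gibbs density $r_j$ of $U_j$ satisfies $\int|r_j-p|\le1/(4B)$.

## 3. The Homotopy Algorithm

Assume that $(mL/\varepsilon)^C\le P\le e^m$, where $C$ is a sufficiently large absolute constant. We choose $k$ and $\Lambda$ as follows.

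* If $F=0$, let $k=(\log P)/16$ and define $\Lambda$ by (2.6b).
* Otherwise, let $k=c_0(\log P)/\ell$, where $c_0=1/(16(1+36C_1))$, and define $\Lambda$ by (2.6a).

In either case $\tau=\sqrt{k/m}\le1/4$. Put
$$\beta_t=2(1+\tau)^{t-1},\qquad M=4\Lambda,$$
and let $R$ be the first index with $\beta_R\ge4m/\varepsilon$. Then $\beta_R\le B$ and
$$R=O\big(\sqrt{m/k}\ \ell\big). \tag{3.1}$$

Each $g\in\mathcal G$ has its own path. Its $t$-th point is a density $p_{g,t}$ satisfying
$$p_{g,t}\ \text{ is the Gibbs density of }\ \beta_t\big(g+\langle F(\bar p_{g,t}),\cdot\rangle\big). \tag{3.2}$$
Such a density exists by Brouwer's theorem, applied to the continuous map that sends $x\in\Xi$ to the mean of the Gibbs density of $\beta_t(g+\langle F(x),\cdot\rangle)$. We fix one for each $g$ and $t$. This requires no evaluations of $f$.

[To see the connection with [14], take $g=0$ and, formally, let $\Xi$ be the nonnegative orthant. The density in (3.2) is then a product of exponential densities, and its mean $x$ satisfies $x_jF_j(x)=1/\beta_t$ for all $j$. This is the path of [14] with equal weights.]

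**Homotopy Algorithm**

*Step 0:* Let $\mathcal G_0=\mathcal G$.

*Step $t$* $(t=1,\dots,R)$: Choose a probability density $q_t$ on $\Xi$ such that
$$\int(p_{g,t}-Mq_t)_+\le\theta\qquad\forall\,g\in\mathcal G_{t-1}. \tag{3.3}$$
If there is none, stop and report failure. Otherwise draw $P$ independent points from $q_t$ and evaluate $f$ at them in one round. Let $\mathcal G_t$ consist of those $g\in\mathcal G_{t-1}$ that are within $2\delta$ of all $P$ reported values.

*Termination:* Choose any $g\in\mathcal G_R$ and return $\bar p_{g,R}$.

## 4. Convergence Analysis

By Assumption A (c)–(d), the function $g^*$ is never discarded. We first show that the other survivors agree with it on almost all of each sampling density. Let
$$N=\lceil4\Lambda/\theta\rceil,\qquad\zeta=\theta/(MN).$$
Since $\log(4/\theta)\le12\ell$, our choice of $k$ gives, in both cases,
$$\log\Lambda\le\tfrac1{16}\log P+12(1+3C_1)\ell\le\tfrac14\log P$$
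when $C$ is large. Hence
$$\zeta P\ \ge\ \frac{\theta^2P}{32\Lambda^2}\ \ge\ \frac{\theta^2P^{1/2}}{32}\ \ge\ L+\log(RP),$$
where the last inequality again holds for large $C$.

Condition on the history before Step $t$. If $q_t\{|g-g^*|>4\delta\}>\zeta$, then $g$ survives that step with probability at most $e^{-\zeta P}$, because one sample from this set eliminates it. Take a union bound over $g$ and $t$. With probability at least $1-1/P$, every step that is executed satisfies
$$q_t\{|g-g^*|>4\delta\}\le\zeta\qquad\forall\,g\in\mathcal G_t. \tag{4.1}$$
We assume this event from now on.

Suppose that Step $t$ has been executed, and let $J\subseteq\mathcal G_t$ have at most $N$ members other than $g^*$. By (3.3) and (4.1),
$$p_{h,t}\Big\{\max_{g\in J}|g-g^*|>4\delta\Big\}\le\theta+MN\zeta=\eta\qquad\forall\,h\in\mathcal G_t. \tag{4.2}$$

We now show by induction that (3.3) can always be satisfied. For $t=1$, the function in (3.2) has oscillation at most 4. Since $M\ge e^4$, the uniform density serves as $q_1$.

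Suppose that Step $t<R$ has been executed. Let $p=p_{g^*,t}$ and $v=F(\bar p)$. For $g\in\mathcal G_t$, define
$$u_g=p\,e^{-\beta_t(g-g^*)},\qquad r_g=u_g\Big/\int u_g .$$
Up to an additive constant, $-\log u_g$ equals $\beta_t(g+\langle v,\cdot\rangle)$, so it is convex. For any $J$ as above that contains $g^*$, the functions $-\log u_g$, $g\in J$, satisfy (2.7) with $U_0=-\log p$. This follows from (4.2), $\beta_t\le B$, and $4\delta B\le\eta$. Lemma 2 gives
$$\int\max_{g\in J}u_g\le2. \tag{4.3}$$
Applied to $J=\{g^*,g\}$, it also gives
$$r_g\le2u_g,\qquad\int|r_g-p|\le1/(4B)\qquad\forall\,g\in\mathcal G_t. \tag{4.4}$$

We build a set $J$ greedily. Start with $J=\{g^*\}$, and write $w=\max_{g\in J}u_g$. As long as some $g\in\mathcal G_t$ has $\int(u_g-w)_+>1/N$, add it to $J$. Initially $\int w=1$, and each addition increases $\int w$ by more than $1/N$. By (4.3), there cannot be $N$ additions. The process therefore ends with
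$$\int w\le2,\qquad\int(u_g-w)_+\le1/N\qquad\forall\,g\in\mathcal G_t. \tag{4.5}$$

We claim that $q_{t+1}=w/\int w$ satisfies (3.3) at Step $t+1$. Fix $g\in\mathcal G_t$, and let $p'=p_{g,t+1}$ and $v'=F(\bar p')$. Then
$$\langle v'-v,\ \bar p'-\bar r_g\rangle=\langle F(\bar p')-F(\bar p),\ \bar p'-\bar p\rangle+\langle v'-v,\ \bar p-\bar r_g\rangle\ \ge\ -\frac1{4B}.$$
Here the first term is nonnegative by monotonicity. The second is bounded by (4.4), since $\langle v'-v,\cdot\rangle$ has oscillation at most 2 on $\Xi$. Thus (2.4) holds with $r=r_g$ and $\beta=\beta_t$, and $v=v'$ if $F=0$. By Lemma 1, (4.4) and (4.5),
$$\int(p'-Mq_{t+1})_+\ \le\ \int(p'-2\Lambda w)_+\ \le\ \int(p'-\Lambda r_g)_++2\Lambda\int(u_g-w)_+\ \le\ \frac\theta2+\frac{2\Lambda}N\ \le\ \theta .$$
This proves the claim, so the algorithm does not fail. [The unknown $g^*$ was used only to prove that a suitable density exists. Condition (3.3) involves known data alone, and the analysis applies to any density that satisfies it.]

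It remains to examine the output. Let $g\in\mathcal G_R$ be the chosen function, and now put
$$p=p_{g,R},\qquad x=\bar p,\qquad\phi=g^*+\langle F(x),\cdot\rangle .$$
Let $r$ be the Gibbs density of $\beta_R\phi$. By (4.2) with $h=g$, Lemma 2 applies to $U_0=-\log p$ and $U_1=U_0+\beta_R(g^*-g)$. Hence $\int|r-p|\le1/(4B)$. The function $\phi$ is convex and has oscillation at most 2. By Jensen's inequality and (2.3),
$$\phi(x)\le E_p\phi\le E_r\phi+\frac1{4B}\le\min_\Xi\phi+\frac m{\beta_R}+\frac1{4B}\le\min_\Xi\phi+\frac\varepsilon4+\frac\varepsilon{20}.$$
Replacing $g^*$ by $f$ costs at most $2\delta$, so $x$ satisfies (1.1). Together with (3.1), this proves our main result.

**Theorem 1** There is an absolute constant $C$ with the following property. Under Assumption A, if $(mL/\varepsilon)^C\le P\le e^m$, then the homotopy algorithm returns a solution of (1.1) with probability at least $1-1/P$. It makes $P$ evaluations per round. The number of rounds is
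$$O\big(\sqrt{m/\log P}\ \log(m/\varepsilon)\big)\quad\text{if }F=0,$$
and $O\big(\sqrt{m/\log P}\ \log^{3/2}(m/\varepsilon)\big)$ in general.

## 5. A Matching Lower Bound

In this section $F=0$. We strengthen the oracle so that a query at $x\in\Xi$ reveals the germ of $f$ at $x$, and hence its exact value and all its subgradients there.

As in [12], [5], we arrange the pieces of $f$ in a chain whose links are revealed one round at a time. Here the links are hidden by a budget constraint. To see past a link, a query must increase every coordinate in a hidden set, and the budget allows it to increase only a fraction of the coordinates.

Let $P\ge m$, and put
$$b=\lceil3\log P\rceil,\qquad K=\big\lfloor\sqrt{m/(12b)}\big\rfloor,\qquad T=\lfloor m/(2b)\rfloor,\qquad\gamma=1-1/K .$$
Suppose that $K\ge2$, and let
$$\Xi=\Big\{x\in\Re^m\ \Big|\ x\ge0,\ \ \sum_ix_i\le b\sum_{j=1}^T\gamma^j\Big\}.$$
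Choose disjoint $b$-element subsets $S_1,\dots,S_T$ of $\{1,\dots,m\}$ uniformly at random. Let $\omega_i=\gamma^j$ for $i\in S_j$, and let $\omega_i=0$ for the other coordinates. Define
$$f(x)=\max_i\ \omega_i(\omega_i-x_i). \tag{5.1}$$
Then $0\le f\le1$ on $\Xi$, $\omega\in\Xi$, and $f(\omega)=0$. There are at most $m!$ such functions, so Assumption A holds with $L=m\log m$.

Let $f_j$ be the maximum in (5.1) restricted to $i\in S_1\cup\dots\cup S_j$. Every omitted term is at most $\gamma^{2j+2}$ on $\Xi$. Therefore
$$f_j(x)>\gamma^{2j+2}\quad\Longrightarrow\quad f=f_j\text{ in a neighborhood of }x. \tag{5.2}$$

Fix $j\le T$, the sets $S_1,\dots,S_{j-1}$, and a point $x\in\Xi$. We claim that, over the random choice of $S_j$,
$$\Pr\{f_j(x)\le\gamma^{2j+2}\}\le3^{-b}. \tag{5.3}$$
If a term from one of the earlier sets exceeds $\gamma^{2j+2}$, there is nothing to prove. Otherwise $x_i\ge\gamma^l-\gamma^{2j-l}$ whenever $i\in S_l$ and $l<j$. The coordinates outside these sets then have sum at most
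$$b\sum_{l\ge j}\gamma^l+b\sum_{l<j}\gamma^{2j-l}\le2bK\gamma^j .$$
There are at least $m/2$ such coordinates, and at most $2bK^2\le m/6$ of them satisfy $x_i\ge\gamma^j/K$. So, with probability at least $1-3^{-b}$, some $i\in S_j$ has $x_i<\gamma^j/K$. For this $i$,
$$\omega_i(\omega_i-x_i)>\gamma^{2j}(1-1/K)>\gamma^{2j+2},$$
which proves (5.3).

Consider an algorithm that uses $r$ rounds, where $r+1\le T$, and fix its random seed. Regard its output as a query made in round $r+1$. Run it on an auxiliary oracle that answers round $j$ using $f_j$. In this run, the queries of round $j$ depend only on $S_1,\dots,S_{j-1}$. By (5.3), every query $x$ of every round $j$ satisfies $f_j(x)>\gamma^{2j+2}$, except with probability at most
$$(r+1)P\,3^{-b}\le mP\cdot P^{-3}\le1/P .$$
Outside this exceptional event, (5.2) and induction on $j$ show that the auxiliary run is the actual run on $f$. Since $\gamma^K\ge1/4$, the output then satisfies
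$$f(x)>\gamma^{2r+4}\ge4^{-(2r+4)/K}.$$
The right side is at least $\varepsilon$ when $r+2\le K\log(1/\varepsilon)/3$. Averaging over the seed gives the following.

**Theorem 2** Let $P\ge m$, let $K\ge2$ and $T$ be as above, and suppose that
$$r+2\le\min\{T,\ K\log(1/\varepsilon)/3\}.$$
For every randomized algorithm that makes $r$ rounds of $P$ queries in $\Xi$, there is a function of the form (5.1) on which it returns an $\varepsilon$-optimal point with probability at most $1/P$.

We have $T\ge K^2$, so the second term attains the minimum whenever $\log(1/\varepsilon)\le K$. Also, $\ell\le2\log(1/\varepsilon)$ when $\varepsilon\le1/m$. Theorems 1 and 2 therefore combine as follows.

**Corollary** There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $m$. Let $L\ge m\log m$, $\varepsilon\le1/m$, and
$$C\log(mL/\varepsilon)\ \le\ \log P\ \le\ c\,m/\log^2(1/\varepsilon).$$
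For convex minimization under Assumption A, the worst-case number of rounds of $P$ evaluations needed to succeed with probability $2/3$ is
$$\Theta\big(\sqrt{m/\log P}\ \log(1/\varepsilon)\big).$$

Solving for $P$ with $\varepsilon=1/m$ gives (1.2).

## 6. Conclusion and Extensions

For convex functions of bounded description length, and in the range of the corollary, we have determined the parallel oracle complexity up to a constant factor. The square root that appears in path following is necessary in this model. Making $P$ evaluations at a time has the effect of dividing the dimension under that square root by $\log P$. Subgradients give no further improvement, since the upper bound uses only approximate values and the lower bound allows all local information.

Two extensions follow directly. First, Theorem 1 remains true if each evaluation returns an independent unbiased estimate in $[0,1]$. We repeat each query $O(\delta^{-2}\log P)$ times within its round and average, which changes $\log P$ by a constant factor.

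Second, as in [14, §6], unconstrained variables with a positive definite matrix do not count toward the dimension. Suppose that the known map is $Qx+c-G^Ty$, where $y$ is determined by $Gx+Wy+h=0$, $Q$ is positive semi-definite, and $W$ is positive definite. Eliminating $y$ gives the monotone map $F(x)=Qx+c+G^TW^{-1}(Gx+h)$. After the normalization in Assumption A (b), the bound of Theorem 1 is independent of the dimension of $y$.

Several questions remain. We have not shown that the same trade-off holds without the family $\mathcal G$, nor that it holds when a nonlinear $F$ is hidden as well. We do not know whether the extra factor $\sqrt\ell$ for $F\ne0$, which comes from Borell's lemma, is necessary. Finally, our algorithm ranges over $\mathcal G$ to find $q_t$, and we make no claim about its arithmetic cost.

## References

[1] Abernethy, J. and Hazan, E., "Faster Convex Optimization: Simulated Annealing with an Efficient Universal Barrier," *Proc. International Conference on Machine Learning* (2016).

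[2] Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K., "Occam's Razor," *Information Processing Letters*, 24 (1987), 377-380.

[3] Borell, C., "Convex Measures on Locally Convex Spaces," *Arkiv för Matematik*, 12 (1974), 239-252.

[4] Bubeck, S. and Eldan, R., "The Entropic Barrier: A Simple and Optimal Universal Self-Concordant Barrier," *Proc. Conference on Learning Theory* (2015); arXiv:1412.1587.

[5] Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y., and Sidford, A., "Complexity of Highly Parallel Non-Smooth Convex Optimization," *Advances in Neural Information Processing Systems*, 32 (2019); arXiv:1906.10655.

[6] Diakonikolas, J. and Guzmán, C., "Lower Bounds for Parallel and Randomized Convex Optimization," *Journal of Machine Learning Research*, 21 (2020); arXiv:1811.01903.

[7] Duchi, J. C., Bartlett, P. L., and Wainwright, M. J., "Randomized Smoothing for Stochastic Optimization," *SIAM Journal on Optimization*, 22 (2012), 674-701.

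[8] Gardner, R. J., "The Brunn–Minkowski Inequality," *Bulletin of the American Mathematical Society*, 39 (2002), 355-405.

[9] Kalai, A. T. and Vempala, S., "Simulated Annealing for Convex Optimization," *Mathematics of Operations Research*, 31 (2006), 253-266.

[10] Leindler, L., "On a Certain Converse of Hölder's Inequality II," *Acta Scientiarum Mathematicarum (Szeged)*, 33 (1972), 217-223.

[11] Lovász, L. and Vempala, S., "Fast Algorithms for Logconcave Functions: Sampling, Rounding, Integration and Optimization," *Proc. 47th IEEE Symposium on Foundations of Computer Science* (2006), 57-68.

[12] Nemirovski, A., "On Parallel Complexity of Nonsmooth Convex Optimization," *Journal of Complexity*, 10 (1994), 451-463.

[13] Prékopa, A., "On Logarithmic Concave Measures and Functions," *Acta Scientiarum Mathematicarum (Szeged)*, 34 (1973), 335-343.

[14] Tseng, P., "Complexity Analysis of a Linear Complementarity Algorithm Based on a Lyapunov Function," Report LIDS-P-1883, M.I.T. (1989); *Mathematical Programming*, 53 (1992), 297-306.
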